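\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hone}{\widehat{\mathbf{1}}}
\newcommand{\nm}[1]{\|#1\|_M}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}

\title{The exchange rate between gradient precisions\\
in nonconvex optimization with Lipschitz Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finding an $\epsilon$-stationary point of a nonconvex function with
Lipschitz gradient and Hessian. Gradients come in a fixed list of formats with
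worst-case relative errors $1>\omega_1>\dots>\omega_m\ge0$, and function values
come with a requested accuracy. We determine, up to an arbitrarily small power
of $\epsilon$, which mixtures of gradient evaluations solve the problem
independently of its dimension: a product of explicit powers of the normalized
counts must reach an effective condition number. A trust-region method that
knows the problem's constants attains these mixtures, and no deterministic
method does better. With one format, the optimal complexity exponent is
$\frac32+\frac{\pi}{4(\pi-\arcsin\omega)}$. It is below $2$ for every $\omega<1$
and above $\frac74$ for every $\omega>0$. With several formats, the optimal
energy cost of the gradients is governed by a weighted geometric mean of the
formats' prices.
\end{abstract}

\section{Motivation and objectives}

Current processors offer a short list of arithmetic formats, and the coarse ones
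use much less energy than the accurate ones. Gratton and Toint \cite{GT} showed
how a trust-region method for nonconvex minimization can profit from this.
Following Carter \cite{Carter}, they ask only for a bounded relative error in the
gradient. They prove that $O(\epsilon^{-2})$ evaluations produce a gradient of
norm at most $\epsilon$, and they report savings when half, single and double
precision are mixed.

That analysis does not say what the accurate formats are worth. If only the
gradient is Lipschitz, the order $\epsilon^{-2}$ is optimal even with exact
information \cite{CDHS1}, so precision affects constants only. The question
becomes significant when the Hessian is Lipschitz too. Exact gradients then allow
the order $\epsilon^{-7/4}$ \cite{CDHS0,LiLin}, which Zhou \cite{Zhou} recently
proved optimal. For a fixed positive relative error, we know of no published
dimension-independent bound below $\epsilon^{-2}$. Can coarse gradients replace
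accurate ones, and at what rate?

This paper answers that question for every finite list of formats. The answer is
a single inequality between the numbers of evaluations made in each format. It is
necessary up to a constant, and sufficient up to an arbitrarily small power of
$\epsilon$. With one format and any $0<\omega<1$, it improves both the upper
exponent $2$ and the lower exponent $7/4$, and makes them meet. With several
formats, it gives the whole trade-off between them, and hence the least gradient
energy for any list of prices, to the same accuracy.

The approach of \cite{GT} was developed in \cite{Trophy,MO}, with emphasis on
implementation and rounding error analysis. The effect of relative errors on
acceleration has been studied mostly for convex problems. The accelerated rate
survives errors of the order of the inverse square root of the condition number
\cite{Korn,Vasin}. The bound of \cite{Tyurin} covers all errors below one, but is
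of unaccelerated order when the error is fixed. Vasin and Gasnikov \cite{VG} apply
potential theory to convex quadratics with a fixed linear relative error, and
deduce that any such error level rules out the accelerated rate. Costly
\emph{absolute} accuracy, again for convex problems, is considered in \cite{PJ}.

Our lower bound owes two ideas to this literature. Its quadratic building block
is, for one format, of the kind used in \cite{VG}, and the blocks are chained in
the spirit of \cite{CDHS1,Zhou}. What is added is a block that resists all formats
at once. Our algorithm uses discrete fractional integration \cite{Lubich} and a
subband decomposition \cite{VK}, and its analysis is a frequency-domain argument
as in \cite{LRP,Gannot}. The usual form of that argument breaks down for
indefinite Hessians, because the iterates may grow exponentially. We therefore
work on the whole unit disc, with the help of H\"ormander's $L^2$ estimate
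\cite{Horm}.

Section~\ref{s:main} describes the model, the algorithm and the two main theorems.
Section~\ref{s:cons} derives evaluation counts and energy costs, and
Section~\ref{s:concl} discusses limitations and open questions. The main theorems
are proved in the appendices.

\section{Nonconvex Optimization with a List of Precisions}\label{s:main}

Given $f:\RR^n\to\RR$ and $x_0\in\RR^n$, we seek an \emph{$\epsilon$-stationary
point}, that is, a point where $\|\nabla f\|\le\epsilon$. We assume the following,
for known positive constants $L$, $\rho$ and $\Delta$.
\begin{description}
\item[AS.1:] $f$ is twice continuously differentiable and $\|\nabla^2f(x)\|\le L$ for all $x$.
\item[AS.2:] $\|\nabla^2f(x)-\nabla^2f(y)\|\le\rho\|x-y\|$ for all $x,y$.
\item[AS.3:] $f(x_0)-\inf f\le\Delta$.
\end{description}
A list $1>\omega_1>\dots>\omega_m\ge0$ is fixed. As in \cite{GT}, a gradient
evaluation at $x$ in \emph{format} $i$ returns a vector $\bar g_i(x)$ such that
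\begin{equation}\label{oracle}
\|\bar g_i(x)-\nabla f(x)\|\le\omega_i\|\bar g_i(x)\|,
\end{equation}
and a function evaluation returns $f(x)$ within an absolute accuracy $\omega_f$
chosen by the method. Any answers satisfying these bounds are \emph{admissible}.
All other computations are exact. A method is \emph{reliable} if, for every $n$,
every $f$ satisfying AS.1--AS.3 and all admissible answers, it returns an
$\epsilon$-stationary point after a number of evaluations bounded independently
of $n$. We let $N_i$ be its worst-case number of gradient evaluations in format
$i$ \emph{or better}, so that $N_1\ge\dots\ge N_m$.

The problem enters our bounds through
\begin{equation}\label{Tkappa}
T=\frac{\Delta\sqrt\rho}{\epsilon^{3/2}}
\qquad\text{and}\qquad
\kappa=\frac{L}{\sqrt{\rho\epsilon}} .
\end{equation}
Roughly speaking, $T$ is the number of regularized Newton steps needed, and
$\kappa$ is the condition number of each. The formats enter through
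\begin{equation}\label{exps}
\theta_i=\arcsin\omega_i,\qquad p_i=2-\frac{2\theta_i}{\pi}\in(1,2],\qquad
\gamma_i=p_i-p_{i-1},
\end{equation}
where $p_0=0$. A \emph{budget} is a vector $\nu$ with
$\nu_1\ge\dots\ge\nu_m\ge1$, and we define
\begin{equation}\label{Phi}
\Phi(\nu)=\nu_1^{\gamma_1}\nu_2^{\gamma_2}\cdots\nu_m^{\gamma_m}.
\end{equation}
We shall see that the counts $N_i\approx T\nu_i$ are attainable essentially when
$\Phi(\nu)\ge\kappa$.

Our method keeps an iterate $x$, a radius $R$ and an auxiliary step $s$. We write
\[
H=\nabla^2f(x),\qquad q(v)=\nabla f(x)^Tv+\tfrac12v^THv .
\]
Neither is known to the method. The parameter $\delta>0$ is arbitrary, and
$\Lambda$ is the constant of \eqref{consts}, which depends only on $\delta$ and on
the list of formats.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
\textbf{Algorithm TRMP: trust region with multiple precisions}
\begin{description}
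\item[Step 0: Initialization.] A budget $\nu$ is given. Define $R_0$ by
$\Lambda^2\rho R_0^2=\sqrt{2L\Delta}$. Set $x=x_0$, $s=0$ and $R=R_0$.
\item[Step 1: Termination test.] Set $G=\Lambda^2\rho R^2$. If $G\le\epsilon/2$,
return $x+s$.
\item[Step 2: Inner iteration.] Run the recurrence \eqref{inner}. Form the average
$s^+$ of \eqref{splus} and the subspace $V$ of Lemma~\ref{l:V}.
\item[Step 3: Step calculation.] From function values, build a quadratic
$\tilde q$ on $V$ such that $|\tilde q-q|\le\rho R^3$ on
$\{v\in V:\|v\|\le R\}$. Let $v_*$ minimize $\tilde q$ on this set.
\item[Step 4: Update.] If $\tilde q(v_*)\le-3\rho R^3$, the iteration is
successful: replace $(x,s,R)$ by $(x+v_*,0,R_0)$. Otherwise replace $(x,s,R)$ by
$(x,s^+,R/2)$. Go to Step 1.
\end{description}}}
\end{center}

All gradients are evaluated in Step 2, whose idea is as follows. Suppose that the
displacement is obtained by integrating the computed gradients $p$ times, where
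$1<p<2$ is fractional. Then $K$ steps resolve curvatures down to $LK^{-p}$. Because
$H$ is symmetric, an oscillation can persist only if the computed and true
gradients make an angle of at least $\pi-p\pi/2$. Format $i$ therefore supports any
order $p<p_i$. Slow components of the trajectory need only be sampled rarely, so we
evaluate them in the accurate formats and integrate them to a higher order.
Negative curvature can spoil this reasoning, but only by revealing itself in a
subspace $V$ of polylogarithmic dimension, where Step 3 finds it.

\begin{theorem}\label{t:upper}
For every list of formats and every $\delta>0$ there is a constant $C$ with the
following property. Suppose that $T,\kappa\ge1$ and that the budget $\nu$ satisfies
$\Phi(\nu)\ge\kappa$. Then Algorithm TRMP is reliable, and
\[
N_i\le C\,\kappa^\delta\log(2T\kappa)\;T\nu_i\qquad(i=1,\dots,m).
\]
It uses at most $CT\log^5(2T\kappa)$ function values, each with
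$\omega_f\ge\epsilon^{3/2}/(C\sqrt\rho\,\log^6(2\kappa))$.
\end{theorem}

\begin{theorem}\label{t:lower}
There is a constant $c\in(0,1)$, depending only on $m$, with the following property.
Suppose that $T\ge1/c$ and that a deterministic reliable method satisfies
$N_i\le T\nu_i$ for all $i$, where $\nu$ is a budget. Then
\[
\Phi(\nu)\ge c\,\kappa,
\]
even if the method receives exact function values.

If $\omega_m>0$, the same conclusion holds for randomized methods that succeed with
probability at least $1/2$ and respect their evaluation bounds on every run,
provided that their queries and output stay in a ball around $x_0$ and that
$\omega_f$ has a positive lower bound, with the radius and this bound independent
of $n$.
\end{theorem}

\section{Evaluation Counts and Energy Costs}\label{s:cons}

In the first two corollaries, $L$, $\rho$ and $\Delta$ are fixed, $\epsilon$ tends to zero and $\delta>0$ is arbitrary.

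\begin{corollary}[one format]
Let $m=1$, $\omega_1=\omega$ and
\[
a(\omega)=\frac32+\frac{\pi}{4(\pi-\arcsin\omega)} .
\]
Every deterministic reliable method needs $\Omega(\epsilon^{-a(\omega)})$ gradients.
Algorithm TRMP uses $O(\epsilon^{-a(\omega)-\delta})$ gradients and function values.
\end{corollary}

\begin{proof}
Here $\Phi(\nu)=\nu_1^{p_1}$, and $T\kappa^{1/p_1}$ is a constant multiple of
$\epsilon^{-a(\omega)}$.
\end{proof}

\begin{table}[htbp]
\centering
\begin{tabular}{c|cccccc}
\hline
$\omega$ & $0$ & $0.1$ & $1/2$ & $1/\sqrt2$ & $\sqrt3/2$ & $\to1$\\
\hline
$a(\omega)$ & $7/4$ & $1.758\ldots$ & $9/5$ & $11/6$ & $15/8$ & $\to2$\\
\hline
\end{tabular}
\caption{The optimal complexity exponent for one format}
\end{table}

The algorithm of \cite{GT} requires $\omega<1/2$. Under AS.2, the information it
receives thus already supports an exponent below $9/5$.

\begin{corollary}[a coarse and an exact format]
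Let $m=2$, $\omega_2=0$ and $\frac32\le b\le a$. If
\begin{equation}\label{line}
p_1a+(2-p_1)\,b\ge\tfrac72,
\end{equation}
then Algorithm TRMP can be run with $O(\epsilon^{-a-\delta})$ gradients, of which
$O(\epsilon^{-b-\delta})$ are exact. If \eqref{line} fails, no deterministic reliable
method uses $O(\epsilon^{-a})$ gradients of which $O(\epsilon^{-b})$ are exact.
\end{corollary}

\begin{proof}
Let $\nu$ be a large constant multiple of $(\epsilon^{3/2-a},\epsilon^{3/2-b})$.
Then $\Phi(\nu)$ is of order $\epsilon^{3-p_1a-(2-p_1)b}$, and $\kappa$ is of order
$\epsilon^{-1/2}$.
\end{proof}

For $\omega_1=1/2$ the frontier is the segment $5a+b=21/2$, from $(9/5,3/2)$ to
$(7/4,7/4)$. In particular, $O(\epsilon^{-3/2})$ exact gradients do not improve on
the exponent of the coarse format alone.

Now let a gradient in format $i$ cost $c_i$ units of energy, where
$0<c_1\le\dots\le c_m$. Function values, whose number is bounded in
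Theorem~\ref{t:upper}, are not included in this account.

\begin{corollary}[energy]
Let $\mathcal E$ be the infimum, over deterministic reliable methods, of the
worst-case energy spent on gradients. Define
\[
E=\min_{1\le j\le m}\ \kappa^{1/p_j}\prod_{i=1}^jc_i^{\gamma_i/p_j}.
\]
If $T,\kappa>1/c$, then
$c\,TE\le\mathcal E\le C\kappa^\delta\log(2T\kappa)\,TE$. Here $c$ is as in
Theorem~\ref{t:lower}, and $C$ depends on $\delta$ and the $\omega_i$, but not on the
prices.
\end{corollary}

\begin{proof}
For $e>0$ let $\nu_i(e)=\max[1,e/c_i]$. Since the prices are nondecreasing,
\[
\Phi(\nu(e))=\max_{0\le j\le m}\ \prod_{i\le j}(e/c_i)^{\gamma_i}.
\]
A method of energy $Te$ has $N_i\le T\nu_i(e)$. Hence $\Phi(\nu(e))\ge c\kappa>1$,
which gives $e\ge cE$. Conversely, $\Phi(\nu(E))=\kappa$, and we apply
Theorem~\ref{t:upper} to the sublist of formats with $c_i\le E$.
\end{proof}

The weights $\gamma_i/p_j$ sum to one. Mixing the first $j$ formats therefore gives
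the evaluation exponent of the best of them at a \emph{weighted geometric mean} of
their prices. The cheapest format has weight at least $1-\theta_1/\pi$. For the list
$(1/2,0)$, the two pure strategies cost about $T\kappa^{3/5}c_1$ and
$T\kappa^{1/2}c_2$. When $c_2/c_1\le\kappa^{3/5}$, the best mixture costs about
$T\kappa^{1/2}c_1^{5/6}c_2^{1/6}$.

\section{Conclusions and Perspectives}\label{s:concl}

For nonconvex problems with Lipschitz gradient and Hessian, we have found the
dimension-independent worst-case value of each gradient format, up to an
arbitrarily small power of $\epsilon$. It is measured by the exponent $\gamma_i$ in
\eqref{Phi}. For $i\ge2$, this exponent is proportional to the reduction in angular
error that the format brings.

These are complexity results, and we have not tested the algorithm numerically. Its
constants are very large and it needs $L$, $\rho$ and $\Delta$. Rounding errors
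outside the evaluations are not modelled. It would be interesting to remove the
factor $\kappa^\delta\log(2T\kappa)$, to find an adaptive variant, and to determine
the corresponding law when the third derivative is Lipschitz.

\appendix

\section{Appendix: Complexity Theory for the TRMP Algorithm}

We may assume that $\delta<p_1-1$. We may also assume that $\nu_1\le\kappa$, because
replacing each $\nu_i$ by $\min[\nu_i,\kappa]$ preserves $\Phi(\nu)\ge\kappa$. Set
$\nu_0=\kappa^\delta\nu_1\le\kappa^2$. Then
\begin{equation}\label{budget}
\nu_0^{\,p_1-\delta}\prod_{i\ge2}\nu_i^{\gamma_i}\ge\Phi(\nu)\ge\kappa .
\end{equation}
Since $\theta_1+\delta<\pi/2$, the margin
$\tau=\frac14\min_j[\sin(\theta_j+\delta)-\omega_j]$ is positive.

We fix a number $\eta>0$ which is sufficiently small in terms of $\delta$ and the
list of formats. \emph{In this appendix, $C$ denotes constants that depend on
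$\delta$ and the list but not on $\eta$, while the constants in $O(\cdot)$ may also
depend on $\eta$.} We set
\begin{equation}\label{consts}
\Lambda=8\eta^{-3},\quad \Gamma=\eta^{-1-2/\eta},\quad
M=1+\lceil16\eta^{-4}\rceil,\quad K=\lceil16\eta^{-4}(M+1)\nu_0\rceil .
\end{equation}

Consider an iteration that does not terminate in Step 1. Let
$\lambda=G/R=\Lambda^2\rho R$ and $g_s=\nabla q(s)$. As $G>\epsilon/2$, we have
$\lambda\kappa\ge\Lambda L/2$. We assume, and later verify by induction, that
\begin{equation}\label{inv}
\|s\|\le R\qquad\text{and}\qquad\|g_s\|\le G .
\end{equation}

\subsection{The inner iteration}

The first lemma lets the inner iterates grow without leaving the region where $q$
is a good model.

\begin{lemma}\label{l:oracle}
For any $(d,a)\in\RR^n\times\RR$, at most one evaluation in format $i$ produces a
vector $\mathcal O_i(d,a)$ such that
\[
\|\mathcal O_i(d,a)-(ag_s+Hd)\|\le\omega_i\|ag_s+Hd\|+\eta\,(\lambda\|d\|+G|a|).
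\]
\end{lemma}

\begin{proof}
Expanding the squares shows that \eqref{oracle} is equivalent to
$\|(1-\omega_i^2)\bar g_i-\nabla f\|\le\omega_i\|\nabla f\|$.
Set $\mathcal O_i(0,0)=0$. For other arguments, let $\sigma=a$ if
$\|d\|\le|a|\Lambda R$, and $\sigma=\|d\|/(\Lambda R)$ otherwise. Define
\[
\mathcal O_i(d,a)=\sigma(1-\omega_i^2)\,\bar g_i(x+s+d/\sigma).
\]
We have $\|d/\sigma\|\le\Lambda R$, $|\sigma|\le|a|+\|d\|/(\Lambda R)$ and
$|\sigma-a|\le2\|d\|/(\Lambda R)$. By AS.2 and \eqref{inv},
\[
\|\sigma\nabla f(x+s+d/\sigma)-(ag_s+Hd)\|
\le|\sigma|\rho R^2+\rho\Lambda R\|d\|+|\sigma-a|G
\le\frac4\Lambda(\lambda\|d\|+G|a|).
\]
The triangle inequality and $8/\Lambda\le\eta$ give the result.
\end{proof}

We work with sequences $v=(v_0,\dots,v_K)$, extended by zero to negative indices.
The sequence of ones is $\one$, and $S$ is the delay, $(Sv)_t=v_{t-1}$. A
\emph{filter} is a function $F(w)=\sum_lF_lw^l$ that has real coefficients and is
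holomorphic near the closed unit disc. It acts on sequences as
$F(S)=\sum_lF_lS^l$. Put
\[
\zeta=1+\nu_0(1-w).
\]
For $|w|\le1$ we have $\re\zeta\ge1$ and $|\zeta|\ge\nu_0|1-w|$. With principal
powers, define the filters
\begin{align}
k&=\lambda\,\zeta^{\,p_1-\delta}\prod_{i=2}^m
   \Big(\frac{(1+\nu_i)\zeta}{\zeta+\nu_i}\Big)^{\gamma_i},\label{kdef}\\
\phi_i&=\Big(\frac{\xi_i}{\xi_1+\dots+\xi_m}\Big)^{1/2},\qquad\text{where}\quad
\xi_1=1,\quad\xi_i=\xi_{i-1}\Big(\frac{\Gamma\nu_i}{\zeta}\Big)^{\eta}.\label{phidef}
\end{align}
The filter $k$ is a derivative of frequency-dependent order, and $\phi_i$ selects
the frequency band handled by format $i$.

The sampling periods are $h_1=1$ and
$h_i=\lceil\eta\nu_0/(\Gamma^2\nu_i)\rceil$ for $i\ge2$. Let $(Z_iv)_t=v_{t'}$,
where $t'$ is the largest multiple of $h_i$ strictly below $t$. Set
\[
\chi_i=\frac1{1+h_i(1-w)},\qquad B_i=Z_i\,\chi_i(S)\,\phi_i(S).
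\]
The inner iteration defines the sequence $d=(d_0,\dots,d_K)$ in $\RR^n$ by
\begin{equation}\label{inner}
k(S)d=-\lambda s\one-\sum_{i=1}^m\phi_i(S)y^i,\qquad
y^i_t=\mathcal O_i\big((B_id)_t,(B_i\one)_t\big).
\end{equation}
This recurrence is explicit, because $y^i_t$ depends only on $d_0,\dots,d_{t-1}$ and
$k(0)\neq0$. The argument of $\mathcal O_i$ is constant over each period, so we make
one call per period and reuse its result. Format $i$ is then called at most $1+K/h_i$
times. This is
\begin{equation}\label{count}
O(\kappa^\delta\nu_1)\ \text{ for } i=1,\qquad O(\nu_i)\ \text{ for } i\ge2 .
\end{equation}
Finally, with the decreasing weights $\pi_t=\binom{K-t+M}{M}$, we set
\begin{equation}\label{splus}
s^+=s+\sum_{t=0}^K\pi_td_t\Big/\sum_{t=0}^K\pi_t .
\end{equation}

\subsection{Frequency analysis on the disc}

For a sequence $v$, let
\[
\nm v^2=\sum_{t=0}^K\pi_t\|v_t\|^2,\qquad
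\widehat v(w)=\sum_{t=0}^K\pi_tv_tw^{K-t}.
\]
For functions on the unit disc, $\nm\cdot$ denotes the $L^2$ norm for the
probability measure with density $\frac M\pi(1-|w|^2)^{M-1}$. Let $P$ be the
orthogonal projection onto the holomorphic functions of this space, and let
$\cC=\{|w|<1:|\zeta-1|\le\eta\}$.

We use H\"ormander's estimate in one variable \cite{Horm,Bern}. If $\varphi$ is
smooth and strictly subharmonic on the disc, $u\in L^2(e^{-\varphi})$ is smooth, and
$Pu$ is its holomorphic projection in that space, then
\begin{equation}\label{horm}
\int|u-Pu|^2e^{-\varphi}\le\int\frac{|\partial u/\partial\bar w|^2}
{\partial^2\varphi/\partial w\partial\bar w}\,e^{-\varphi}.
\end{equation}

\begin{lemma}\label{l:berg}
Let $F$ be a filter and $v$ a sequence.
\begin{enumerate}
\item[(a)] $\nm v=\nm{\widehat v}$ and $\widehat{F(S)v}=P(\overline F\,\widehat v)$.
In particular, $\nm{F(S)v}\le\nm{F\widehat v}$.
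\item[(b)] $\nm{\widehat{F(S)v}-\overline F\,\widehat v}
\le\frac14\eta^2\,\nm{(1-|w|^2)F'\,\widehat v}$.
\item[(c)] The restriction of $\hone$ to the complement of $\cC$ has norm at most
$\eta\nm\one$.
\end{enumerate}
\end{lemma}

\begin{proof}
The monomials are orthogonal and $\nm{w^l}^2=\binom{l+M}{M}^{-1}$. This gives the
isometry, and also $\ip{\widehat v}{w^l}=v_{K-l}$ for all $l\ge0$. Hence
\[
\ip{\overline F\widehat v}{w^l}=\ip{\widehat v}{Fw^l}=(F(S)v)_{K-l},
\]
which proves (a). For (b), apply \eqref{horm} to each component of
$\overline F\widehat v$, with $\varphi=-(M-1)\log(1-|w|^2)$. The denominator in
\eqref{horm} is then $(M-1)(1-|w|^2)^{-2}$.

For (c), take $F=(\zeta-1)/\zeta$. Then $|F|\le1$, so that $(1-|w|^2)|F'|\le1$ by the
Schwarz--Pick lemma. Moreover $(F(S)\one)_t=(\nu_0/(\nu_0+1))^{t+1}$, whence
$\nm{F(S)\one}^2\le\nu_0\pi_0$. Since $\nm\one^2=\pi_0(K+M+1)/(M+1)$, the choice of
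$K$ gives $\nm{F(S)\one}\le\frac14\eta^2\nm\one$. By (b),
$\nm{F\hone}\le\frac12\eta^2\nm\one$. It remains to note that $|F|\ge\eta/2$ outside
$\cC$.
\end{proof}

The effective relative error at $w$ is
$\omega(w)=\big(\sum_i\omega_i^2|\phi_i(w)|^2\big)^{1/2}$.

\begin{lemma}\label{l:filters}
The following properties hold on the unit disc.
\begin{enumerate}
\item[(a)] $\lambda\le|k|\le\lambda|\zeta|^2$ and $(1-|w|^2)|k'|\le4|k|$. Moreover
$|k-\lambda|\le C\eta\lambda$ on $\cC$, and $|k|\ge L/\eta$ where $|1-w|\ge\eta$.
\item[(b)] $\sum_i\phi_i^2=1$, $\ \sum_i|\phi_i|^2\le1+C\eta$ and
$\omega(w)+2\tau\le1-\eta$.
\item[(c)] Where $\re k\le0$, we have $\omega(w)+2\tau\le|\sin\arg k|$.
\item[(d)] $\nm{B_iv-\phi_i(S)v}\le4\nm{(\eta+|1-w|)\,\widehat v}$ for every sequence
$v$. Hence $\nm{B_iv}\le14\nm v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each fraction in \eqref{kdef} has modulus between $1$ and $|\zeta|$, and the
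exponents sum to $p_m-\delta<2$. Also $|d\log k/d\zeta|\le2/|\zeta|$. These facts
give the first three claims. If $|1-w|\ge\eta$, then $|\zeta|\ge\eta\nu_0\ge\eta\nu_i$,
so the $i$-th fraction has modulus at least $\eta\nu_i/2$. By \eqref{budget},
$|k|\ge\lambda\kappa\eta^2/4\ge L/\eta$.

(b) Since $|\arg\xi_i|\le m\eta\pi/2$, we have
$\sum_i|\xi_i|\le(1+C\eta)|\sum_i\xi_i|$. The claims follow, because
$\omega_1+4\tau\le1$. For later use, we record that
$|\phi_i|^2\le2|\xi_i/\xi_j|$ for all $i$ and $j$.

(c) Let $j$ be the largest index in $\{2,\dots,m\}$ with $|\zeta|\le\nu_j/\eta$, or
$j=1$ if there is none. For $2\le i\le j$ we have
$|\xi_i/\xi_{i-1}|\ge(\Gamma\eta)^\eta=\eta^{-2}$. Thus $|\phi_i|\le2\eta$ for $i<j$,
and $\omega(w)\le\omega_j+C\eta$.

The argument of the $i$-th fraction in \eqref{kdef} is $-\arg(1+\nu_i/\zeta)$. Its
modulus is at most $\pi/2$, and at most $\eta$ if $i>j$. Therefore
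\[
\frac\pi2\le|\arg k|\le(p_j-\delta)\frac\pi2+\eta\le\pi-\theta_j-\delta,
\]
and so $|\sin\arg k|\ge\omega_j+4\tau$.

(d) We first claim that
\begin{equation}\label{alias}
\min[1,h_i|1-w|]\;|\phi_i|\le2(\eta+|1-w|).
\end{equation}
This is clear for $i=1$. If $i\ge2$ and $|\zeta|\ge\Gamma^2\nu_i$, then
$|\xi_i/\xi_{i-1}|\le\eta^2$ and $|\phi_i|\le2\eta$. In the remaining case
$\nu_0|1-w|\le\Gamma^2\nu_i$, so that $h_i|1-w|\le\eta+|1-w|$. This proves
\eqref{alias}.

The weights decrease, so $S$ is a contraction. Telescoping over at most $h_i$
consecutive differences then shows that $\nm{(I-Z_i)v}\le h_i\nm{(I-S)v}$. By
Lemma~\ref{l:berg}(a),
\[
\nm{B_iv-\phi_i(S)v}\le\nm{h_i(1-w)\chi_i\phi_i\widehat v}
+\nm{(1-\chi_i)\phi_i\widehat v}.
\]
Finally $|1-\chi_i|=|h_i(1-w)\chi_i|\le\min[1,h_i|1-w|]$, and \eqref{alias} applies.
\end{proof}

The sign of the curvature matters only on the set
\[
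\cS=\{|w|<1:\ |1-w|\le\eta,\ \re k(w)>0\},
\]
which contains $\cC$. On this set, $\widehat d$ nearly lies in a small subspace.

\begin{lemma}\label{l:V}
From $s$ and $d$ one can compute a subspace $V\subset\RR^n$ containing $s$, of
dimension $O(\log^2(2\kappa))$, such that
\[
(|k(w)|+L)\,\operatorname{dist}\big(\widehat d(w),V+\mathrm iV\big)\le\eta\lambda\nm d
\qquad(w\in\cS).
\]
\end{lemma}

\begin{proof}
The arguments of all factors in \eqref{kdef} have the same sign, and their sum has
modulus below $\pi$. On $\cS$ we therefore have
$|\arg\zeta|\le\pi/(2(p_1-\delta))<\pi/2$. Hence $|\zeta|\le C\re\zeta$, and
\[
|1-w|\le C\big(\re(1-w)+1/\nu_0\big)\le C\big(1-|w|+\tfrac12|1-w|^2+1/\nu_0\big).
\]
Because $|1-w|\le\eta$, this yields $|1-w|=O(r(w))$, where $r(w)=1+1/K-|w|$.

The part of $\cS$ where $2^l\le Kr(w)<2^{l+1}$ thus has diameter $O(2^l/K)$, and a
maximal $(2^{l-1}/K)$-separated subset of it has $O(1)$ points. It follows that $\cS$
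is covered by $O(\log(2\kappa))$ discs with centres $w_c\in\cS$ and radii $r(w_c)/2$.

Let $V$ be spanned by $s$ and by the real and imaginary parts of the first $J$
Taylor coefficients of $\widehat d$ at these centres. For $|w|\le1+1/K$, the
Cauchy--Schwarz inequality gives
\[
\|\widehat d(w)\|\le3\nm\one\nm d\le3(K+1)^{(M+1)/2}\nm d .
\]
By Cauchy's estimates, the Taylor remainder on each disc is at most $2^{1-J}$ times
this bound. Since $|k|+L\le(9\nu_0^2+\kappa)\lambda$, a value $J=O(\log(2\kappa))$
suffices.
\end{proof}

\subsection{Progress of the outer iteration}

\begin{lemma}\label{l:cert}
If the iteration is unsuccessful, then, for all $a\in\mathbb C$ and
$v\in V+\mathrm iV$,
\begin{equation}\label{cert}
\re\,\ip{a\nabla f(x)+Hv}{v}\ge-8\rho R\,\big(|a|^2R^2+\|v\|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
We have $q\ge-4\rho R^3$ on the ball of radius $R$ in $V$. For $v\in V$ with
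$\|v\|=R$ and for $t\ge1$,
\[
q(tv)=\tfrac12(t^2+t)\,q(v)+\tfrac12(t^2-t)\,q(-v)\ge-4\rho R^3t^2 .
\]
Thus $q(v)\ge-4\rho R\max[R^2,\|v\|^2]$ on $V$. The identity
$\nabla q(v)^Tv=\frac12q(2v)$ gives \eqref{cert} for $a=1$ and real $v$. Scaling and
continuity extend it to all real $a$. The complex case follows by adding the
inequalities for the real and imaginary parts.
\end{proof}

\begin{lemma}\label{l:key}
If the iteration is unsuccessful, then $\|s^+\|\le R/2$ and
$\|\nabla q(s^+)\|\le G/4$.
\end{lemma}

\begin{proof}
Let $z=s\one+d$ and $g=g_s\one+Hd$, so that $g_t=\nabla q(z_t)$. Define
\[
u=\overline k\,\widehat d+\lambda s\hone,\qquad \cN=\nm u+\nm g+G\nm\one .
\]
By \eqref{inv} and Lemma~\ref{l:filters}(a),
$\lambda\nm d\le\nm{k\widehat d}\le\cN$. We bound $u+\widehat g$ from above by the
size of the evaluation errors, and from below by the symmetry of $H$.

\emph{The upper bound.} Where $|1-w|>\eta$, we are outside $\cC$ and
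$\|\widehat g\|\le\eta\|k\widehat d\|+G|\hone|$. With Lemma~\ref{l:berg}(c), this
gives
\[
\nm{(\eta+|1-w|)\,\widehat g}\le C\eta\cN .
\]
Let $e^i=y^i-\phi_i(S)g$. Lemmas~\ref{l:oracle} and \ref{l:filters}(d) now yield
\[
\nm{e^i}\le\omega_i\nm{B_ig}+\nm{B_ig-\phi_i(S)g}+C\eta\cN
\le\omega_i\nm{\phi_i\widehat g}+C\eta\cN .
\]
Put $e=\sum_i\phi_i(S)e^i$. By Lemmas~\ref{l:berg}(a) and \ref{l:filters}(b) and the
Cauchy--Schwarz inequality,
\[
\nm e\le\Big\|\sum_i\overline{\phi_i}\,\widehat{e^i}\Big\|_M
\le(1+C\eta)\Big(\sum_i\nm{e^i}^2\Big)^{1/2}\le\nm{\omega\widehat g}+C\eta\cN .
\]
Since $\sum_i\phi_i^2=1$, the recurrence \eqref{inner} reads
$k(S)d+\lambda s\one+g=-e$. By Lemmas~\ref{l:berg}(b) and \ref{l:filters}(a), the
transform of $k(S)d$ is within $\eta^2\cN$ of $\overline k\,\widehat d$. Therefore
\begin{equation}\label{up}
\nm{u+\widehat g}\le\nm{\omega\widehat g}+C\eta\cN .
\end{equation}

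\emph{The lower bound.} Let $\tilde d(w)$ be the projection of $\widehat d(w)$ on
$V+\mathrm iV$ for $w\in\cS$, and let $\tilde d=\widehat d$ elsewhere. Define
\[
(X,Y)=\begin{cases}
\big(\lambda(\tilde d+s\hone),\ H\tilde d+g_s\hone\big)&\text{on }\cC,\\[1mm]
\big(\overline k\,\tilde d,\ H\tilde d\big)&\text{outside }\cC,
\end{cases}
\]
and $W=\max[\|X\|,\|Y\|]$. Lemmas~\ref{l:berg}(c), \ref{l:filters}(a) and \ref{l:V}
show that
\begin{equation}\label{close}
\nm{X-u}+\nm{Y-\widehat g}\le C\eta\cN,\qquad\lambda\nm z\le\nm X+C\eta\cN .
\end{equation}
We claim that, at every point of the disc,
\begin{equation}\label{low}
\|X+Y\|\ge(\omega(w)+2\tau)\,W-\eta G|\hone| .
\end{equation}
There are three cases.
\begin{itemize}
\item If $|1-w|>\eta$, then $\|Y\|\le\eta\|X\|$, so $\|X+Y\|\ge(1-\eta)W$.
Lemma~\ref{l:filters}(b) gives \eqref{low}.
\item If $\re k\le0$, then $X+Y=(\overline k+H)\widehat d$. For every real $h$ we have
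$|\overline k+h|\ge|\sin\arg k|\max[|k|,|h|]$. Diagonalizing $H$ gives
$\|X+Y\|\ge|\sin\arg k|\,W$, and Lemma~\ref{l:filters}(c) gives \eqref{low}.
\item If $w\in\cS$, we use \eqref{cert}, with $(a,v)=(\hone,\tilde d+s\hone)$ on $\cC$
and $(a,v)=(0,\tilde d)$ outside $\cC$. As $\rho R=\lambda/\Lambda^2$, $\re k>0$ and
$|k|\ge\lambda$, both choices give
\[
\re\,\ip XY\ge-8\Lambda^{-2}\big(\|X\|^2+G^2|\hone|^2\big).
\]
Hence $\|X+Y\|^2\ge(1-\eta^2)W^2-\eta^2G^2|\hone|^2$, and Lemma~\ref{l:filters}(b)
again gives \eqref{low}.
\end{itemize}

\emph{Conclusion.} Combining \eqref{up}, \eqref{close} and \eqref{low}, we obtain
\[
\nm{(\omega+2\tau)W}-\nm{\omega W}\le C\eta\cN .
\]
Both norms on the left are at most $\nm W$, and their squares differ by at least
$4\tau^2\nm W^2$. The left-hand side is thus at least $2\tau^2\nm W$, and so
$\nm W\le C\eta\cN$. By \eqref{close},
\[
\nm u+\nm g+\lambda\nm z\le C\eta\cN .
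\]
For small $\eta$ this implies first that $\cN\le2G\nm\one$, and then that
$\nm g+\lambda\nm z\le\frac14G\nm\one$. The vectors $s^+$ and $\nabla q(s^+)$ are the
weighted averages of $z$ and $g$. The Cauchy--Schwarz inequality and $G=\lambda R$
complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
We first implement Step 3. Let $D=\max[1,\dim V]$, $h=R/(6D)$ and
$\omega_f=\rho h^3$. For an orthonormal basis $(e_j)$ of $V$, evaluate $f$ at $x$,
$x\pm he_j$ and $x+h(e_j+e_l)$, $j<l$. By AS.2, each value is within $2\rho h^3$ of
the corresponding value of $f(x)+q$. The standard differences, which are exact for
quadratics, give the entries of the gradient on $V$ within $2\rho h^2$ and those of
the Hessian within $8\rho h$. On the ball of radius $R$, the resulting quadratic
satisfies
\[
|\tilde q-q|\le2\sqrt D\rho h^2R+4D\rho hR^2\le\rho R^3 .
\]
This takes $O(\log^4(2\kappa))$ values. Since $R>\sqrt{\epsilon/(2\rho)}/\Lambda$
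before termination, $\omega_f$ is as stated.

A successful iteration gives $f(x+v_*)-f(x)\le(-3+1+\frac16)\rho R^3\le-\rho R^3$.
By AS.3 there are $O(T)$ such iterations. Moreover $f(x)\le f(x_0)$ throughout, so
that $\|\nabla f(x)\|\le\sqrt{2L\Delta}$ by AS.1. Thus \eqref{inv} holds at the start
and after each success. By Lemma~\ref{l:key} it also holds after each unsuccessful
iteration. At termination we therefore have
\[
\|\nabla f(x+s)\|\le G+\tfrac12\rho R^2\le2G\le\epsilon .
\]
An unsuccessful iteration divides $G$ by $4$, and
$\sqrt{2L\Delta}/\epsilon=\sqrt{2T\kappa}$. There are hence $O(T\log(2T\kappa))$
iterations in all, and \eqref{count} gives the bounds on the $N_i$.
\end{proof}

\section{Appendix: A Lower Bound for Every Mixture of Formats}

In this appendix, all constants depend only on $m$, and $\asymp$ denotes equality up
to such constants. We first build a quadratic in which a signal must cross $N$
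levels, while an evaluation in format $j$ moves it by at most $r_j$ levels.

\begin{lemma}\label{l:block}
Let $N\ge2$ and $1\le D_2,\dots,D_m\le N$ be integers, and let
$r_j=1+\sum_{i=2}^jD_i$. There exist a finite-dimensional Euclidean space $\cH$, unit
vectors $\alpha$ and $\beta$, a symmetric operator $A$, orthogonal operators
$Q_1,\dots,Q_m$ and subspaces $\{0\}=\cK_0\subset\cK_1\subset\cdots$ such that
\begin{enumerate}
\item[(a)] $I\preceq A\preceq CN^{\gamma_1}\prod_{i\ge2}(N/D_i)^{\gamma_i}\,I$ and
$\ip\beta{A^{-1}\alpha}\ge c_0$, for constants $C$ and $c_0\in(0,1]$;
\item[(b)] $\beta\perp\cK_N$, and $Q_j(Av-t\alpha)\in\cK_{\ell+r_j}$ for all
$v\in\cK_\ell$ and $t\in\RR$;
\item[(c)] $\ip{Q_jv}v\ge\cos\theta_j\,\|v\|^2$ for all $v\in\cH$.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct functions on the unit circle. Integrals are taken with respect to
normalized arc length, and $\varphi=|\arg w|\in[0,\pi]$.

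\emph{The finest format.} Let $w_0=1-1/N$ and
\[
z_*(w)=\frac{(1-w_0)^{p_m}}{w_0}-\frac{(1-w)^{p_m}}{w},
\]
so that $z_*(w_0)=0$. For $w=e^{\mathrm it}$ with $0<t<2\pi$, the number
$-(1-w)^{p_m}/w$ has argument $(\pi-t)(1-p_m/2)\in[-\theta_m,\theta_m]$. On the circle
we therefore have $|\arg z_*|\le\theta_m$ and $|z_*|\asymp(\varphi+1/N)^{p_m}$.

\emph{Passing between formats.} For $i\ge2$ we have $0<\gamma_i<1$. Let $P_i$ be the
Fej\'er mean of degree $D_i$ of $(1-w)^{-\gamma_i/2}$. It is a polynomial with real
coefficients. On the circle, it is an average of values lying in the convex sector
$|\arg|\le\gamma_i\pi/4$. Hence $P_i$ lies in this sector too, and $|P_i|$ is
comparable to the Fej\'er average of $|1-w|^{-\gamma_i/2}$.

That average is comparable to $t^{-\gamma_i/2}$, where $t=\varphi+1/D_i$. For the
lower bound, note that the kernel puts a fixed fraction of its mass within $1/D_i$
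of its centre. For the upper bound, the averaged function is $O(t^{-\gamma_i/2})$ off
the arc of radius $t/4$ around $1$. On that arc, the kernel is $O(1/t)$ and the
function has integral $O(t^{1-\gamma_i/2})$.

Now define
\[
z_j(w)=z_*(w)\prod_{2\le i\le j}P_i(w)P_i(1/w)\prod_{i>j}P_i(w)^2\qquad(j=1,\dots,m).
\]
Each $w^{r_j}z_j$ is holomorphic in the disc, continuous on its closure and zero at
$w_0$. On the circle $P_i(w)P_i(1/w)=|P_i|^2$, so that
\begin{equation}\label{angles}
|\arg z_j|\le\theta_m+\frac\pi2\sum_{i>j}\gamma_i=\theta_j .
\end{equation}
All the $z_j$ have the same modulus on the circle, namely
\[
a(w)\asymp(\varphi+1/N)^{\gamma_1}\prod_{i\ge2}
\Big(\frac{\varphi+1/N}{\varphi+1/D_i}\Big)^{\gamma_i}.
\]
The right-hand side is nondecreasing in $\varphi$. With $\mu=\min a$, we deduce that
\begin{equation}\label{abounds}
\mu\asymp N^{-\gamma_1}\prod_{i\ge2}(D_i/N)^{\gamma_i},\qquad a\le C,\qquad
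a\le C\mu(1+N\varphi)^2 .
\end{equation}

\emph{A functional that detects the common zero.} Let
\[
\varrho(w)=\Big(\frac w{w_0}\Big)^N\Big(\frac{1-w_0^2}{1-w_0w}\Big)^2\,
\frac{1-w_0^2}{|1-w_0w|^2}.
\]
The last factor is the Poisson kernel at $w_0$. Hence $\int F\varrho=F(w_0)$ whenever
$w^NF$ is holomorphic in the disc and continuous on its closure. Since $w_0^{-N}\le4$
and $|1-w_0w|\asymp\varphi+1/N$, we have $|\varrho|\le CN(1+N\varphi)^{-4}$. By
\eqref{abounds}, $Z=\int|\varrho|a\le C\mu$.

Let $\mathcal M_\ell$ be the finite set of nonempty products
$z_1^{l_1}\cdots z_m^{l_m}$ with $\sum_jl_jr_j\le\ell$. Put
$\beta=\overline\varrho/|\varrho|$. The probability measure $\Pi$ with density
$|\varrho|a/Z$ satisfies
\begin{equation}\label{moments}
\re\int\frac{\overline\beta}{a}\,d\Pi=\frac1Z,\qquad
\re\int\frac{\overline\beta F}{a}\,d\Pi=0\quad(F\in\mathcal M_N).
\end{equation}
These are finitely many integrals of continuous functions. By Carath\'eodory's
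theorem, we may replace $\Pi$ by a finitely supported probability measure that still
satisfies \eqref{moments}.

\emph{The block.} Let $\cH$ be the complex space $L^2(\Pi)$, regarded as a real
Euclidean space. Let $\alpha=1$. Let $A$ and $Q_j$ be the multiplications by $a/\mu$
and $z_j/a$, and let $\cK_\ell$ be the real span of
$\{F/a:F\in\mathcal M_\ell\}$. Then $\ip\beta{A^{-1}\alpha}=\mu/Z$, and (a) follows
from \eqref{abounds}. Part (b) follows from \eqref{moments} and the identity
$Q_j(Av-t\alpha)=z_jv/\mu-tz_j/a$. Part (c) is \eqref{angles}.
\end{proof}

We now chain $J$ copies of this block. Fix a smooth nondecreasing function $\psi$
equal to $0$ on $(-\infty,0]$ and to $1$ on $[c_0/2,\infty)$. Fix also a smooth
function $\sigma\ge0$ whose derivative has compact support, takes values in $[0,1]$
and equals $1$ on $[-2,2]$. For $v=(v_1,\dots,v_J)\in\cH^J$, define
\[
F(v)=\frac12\sum_{l=1}^J\ip{v_l}{Av_l}-\sigma(\ip\alpha{v_1})
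-\sum_{l=2}^J\psi(\ip\beta{v_{l-1}})\,\sigma(\ip\alpha{v_l}).
\]
The operators $Q_j$ act on $\cH^J$ block by block. For $1\le l\le J$ and
$0\le\ell<N$, let
\[
\mathcal W_{(l-1)N+\ell}=\cH^{l-1}\times\cK_\ell\times\{0\}^{J-l},
\]
and let $\mathcal W_\ell=\cH^J$ for $\ell\ge JN$. These subspaces are nested.

\begin{lemma}\label{l:chain}
There is a constant $C_1\ge1$ such that the following properties hold.
\begin{enumerate}
\item[(a)] $F(0)-\inf F\le C_1J$, $\ \|\nabla^2F\|\le\|A\|+C_1$ and
$\|\nabla^3F\|\le C_1$.
\item[(b)] If $v\in\mathcal W_\ell$, then $Q_j\nabla F(v)\in\mathcal W_{\ell+r_j}$.
\item[(c)] If $v\in\mathcal W_\ell$ and $\ell<JN$, then $\|\nabla F(v)\|>c_0/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The map $v\mapsto(\ip\alpha{v_l},\ip\beta{v_l})_{l\le J}$ has norm at most
$\sqrt2$. The nonquadratic terms of $F$ depend on disjoint sets of at most two of
these scalars, and they are bounded together with their first three derivatives.

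(b) Let $v\in\mathcal W_{(l-1)N+\ell}$ with $0\le\ell<N$. Then $\ip\beta{v_i}=0$ for
$i\ge l$, and $\psi(0)=\psi'(0)=0$. The blocks of $\nabla F(v)$ beyond the $l$-th
therefore vanish, and the $l$-th has the form $Av_l-t\alpha$. If $\ell+r_j<N$, apply
Lemma~\ref{l:block}(b). Otherwise it is enough that
$Q_j\nabla F(v)\in\mathcal W_{lN}$.

(c) We have $\ip\beta{v_J}=0$. Let $l$ be the first index with
$\ip\beta{v_l}<c_0/2$. The $l$-th block of the gradient is
\[
e=Av_l-t_1\alpha-t_2\beta,\qquad\text{where } t_1=\sigma'(\ip\alpha{v_l})\in[0,1]
\text{ and } t_2\ge0 .
\]
Suppose that $\|e\|\le c_0/2$, and let $h=\ip\beta{A^{-1}\alpha}\ge c_0$. The
Cauchy--Schwarz inequality and $A\succeq I$ give $\ip\beta{A^{-1}\beta}\ge h^2$.
Taking the inner product of $v_l=A^{-1}(t_1\alpha+t_2\beta+e)$ with $\beta$, we get
$t_1h+t_2h^2<c_0$, and so $t_1+t_2h<1$. The inner product with $\alpha$ then gives
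$|\ip\alpha{v_l}|\le t_1+t_2h+\frac12<2$. Thus $t_1=1$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Take $x_0=0$. For a linear isometry $U:\cH^J\to\RR^n$, let
\[
f(x)=\frac{\rho R^3}{C_1}\,F(U^Tx/R),\qquad\text{where}\quad
R^2=\frac{4C_1\epsilon}{c_0\rho}.
\]
With $c_1=(c_0/(4C_1))^{3/2}$, choose
\[
J=\lfloor c_1T\rfloor,\qquad N=2+\lceil2m\nu_1/c_1\rceil,\qquad
D_i=\lfloor\nu_1/\nu_i\rfloor .
\]
If $c\le c_1$, then $J\ge c_1T/2$ and $JN>mT\nu_1$. By Lemmas~\ref{l:block}(a) and
\ref{l:chain}(a), $f$ satisfies AS.2 and AS.3, and
$\|\nabla^2f\|\le C\sqrt{\rho\epsilon}\,\Phi(\nu)$.

Suppose that $\Phi(\nu)<c\kappa$. For small enough $c$, the function $f$ then
satisfies AS.1 as well. By Lemma~\ref{l:block}(c), the answer
\begin{equation}\label{answer}
\bar g_j(x)=\frac{\rho R^2}{C_1\cos\theta_j}\,UQ_j\nabla F(U^Tx/R)
\end{equation}
satisfies
$\|\bar g_j-\nabla f\|\le\tan\theta_j\,\|\nabla f\|=\omega_j\|\bar g_j\|$, and is
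therefore admissible.

We keep a counter $\ell$, which starts at $0$ and increases by $r_j$ at each
evaluation in format $j$. It never exceeds
\[
N_1+\sum_{i\ge2}D_iN_i\le mT\nu_1<JN .
\]

\emph{Deterministic methods.} We choose $U$ progressively, as in the usual
resisting-oracle argument \cite{CDHS1}. At any time, $U$ is defined on
$\mathcal W_\ell$. Whenever it is extended, the new directions are taken orthogonal to
all points proposed so far. This is possible for large $n$, because the number of
evaluations is bounded independently of $n$.

When a point $x$ is proposed, $U^Tx$ is thus already determined and lies in
$\mathcal W_\ell$. The exact value $f(x)$ can be returned without extending $U$. By
Lemma~\ref{l:chain}(b), the answer \eqref{answer} requires $U$ only on
$\mathcal W_{\ell+r_j}$. We treat the output as one more proposed point, and then
complete $U$. By Lemma~\ref{l:chain}(c), the gradient at the output has norm above
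$2\epsilon$. This contradicts reliability.

\emph{Randomized methods.} Build the example with the angles $\theta_j-\vartheta$,
where $\vartheta=\min[\theta_m,1/(1+\log\nu_1)]>0$. Only $\gamma_1$ changes, and
$\Phi(\nu)$ grows by a factor of at most $3$, which we absorb in $c$. Draw $U$
uniformly among isometries. Answer as above, with the new angles, but with $U^Tx$
replaced by its projection on $\mathcal W_\ell$. Should such an answer be
inadmissible, give exact answers from then on.

Until that happens, the past depends on $U$ only through its restriction to
$\mathcal W_\ell$. Given this restriction and the method's random choices, the rest
of $U$ is a uniform isometry into $(U\mathcal W_\ell)^\perp$. The discarded part of
$U^Tx$ therefore has mean square at most $\|x\|^2D/(n-D)$, where $D=\dim\cH^J$.

The norms and the number of the proposed points are bounded independently of $n$.
Fix any positive tolerance. As $n\to\infty$, all discarded parts up to and including
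the first inadmissible answer (or the output) are below this tolerance with
probability tending to one. At the projected points the gradient norm exceeds
$2\epsilon$. Moreover $\sin(\theta_j-\vartheta)<\omega_j$, and $\omega_f$ is bounded
below. For a small enough tolerance, independent of $n$, every answer is then
admissible and the output is not $\epsilon$-stationary. Hence the method fails with
probability above $1/2$ for some $n$ and some $U$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Bern} B. Berndtsson. An introduction to things $\bar\partial$. In
\emph{Analytic and Algebraic Geometry}, IAS/Park City Math. Ser. 17, AMS, 2010.
\bibitem{CDHS0} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. ``Convex until
proven guilty'': dimension-free acceleration of gradient descent on non-convex
functions. \emph{ICML}, 2017.
\bibitem{CDHS1} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for
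finding stationary points I and II. \emph{Math. Program.} 184, 2020, and 185, 2021.
\bibitem{Carter} R. G. Carter. On the global convergence of trust region algorithms
using inexact gradient information. \emph{SIAM J. Numer. Anal.} 28, 1991.
\bibitem{Trophy} R. J. Clancy, M. Menickelly, J. H\"uckelheim, P. Hovland, P. Nalluri
and R. Gjini. TROPHY: trust region optimization using a precision hierarchy.
\emph{ICCS}, 2022.
\bibitem{Gannot} O. Gannot. A frequency-domain analysis of inexact gradient methods.
\emph{Math. Program.} 194, 2022.
\bibitem{GT} S. Gratton and Ph. L. Toint. A note on solving nonlinear optimization
problems in variable precision. arXiv:1812.03467, 2018.
\bibitem{Horm} L. H\"ormander. $L^2$ estimates and existence theorems for the
$\bar\partial$ operator. \emph{Acta Math.} 113, 1965.
\bibitem{Korn} N. Kornilov, E. Gorbunov, M. Alkousa, F. Stonyakin, P. Dvurechensky and
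A. Gasnikov. Intermediate gradient methods with relative inexactness.
arXiv:2310.00506, 2023.
\bibitem{LRP} L. Lessard, B. Recht and A. Packard. Analysis and design of optimization
algorithms via integral quadratic constraints. \emph{SIAM J. Optim.} 26, 2016.
\bibitem{LiLin} H. Li and Z. Lin. Restarted nonconvex accelerated gradient descent: no
more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. \emph{J. Mach.
Learn. Res.} 24, 2023.
\bibitem{Lubich} Ch. Lubich. Discretized fractional calculus. \emph{SIAM J. Math.
Anal.} 17, 1986.
\bibitem{MO} D. Monnet and D. Orban. A multi-precision quadratic regularization method
for unconstrained optimization with rounding error analysis. \emph{Comput. Optim.
Appl.}, 2025.
\bibitem{PJ} A. Paing and A. Jacot. Convex optimization is free when accuracy is
expensive. arXiv:2609.35418, 2026.
\bibitem{Tyurin} A. Tyurin, Q. Pham, V. Khrulkov and I. Oseledets. LongTails: automated
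research in optimization. arXiv:2611.13872, 2026.
\bibitem{VG} A. Vasin and A. Gasnikov. Applying potential theory to lower bounds for
gradient methods with a relative error oracle. arXiv:2611.38643, 2026.
\bibitem{Vasin} A. Vasin, V. Krivchenko, D. Kovalev et al. On solving minimization and
min-max problems by first-order methods with relative error in gradients.
arXiv:2503.06628, 2025.
\bibitem{VK} M. Vetterli and J. Kova\v{c}evi\'c. \emph{Wavelets and Subband Coding}.
Prentice Hall, 1995.
\bibitem{Zhou} D. Zhou. Sharp first-order lower bounds for higher-order smooth
nonconvex optimization. arXiv:2606.05438, 2026.
\end{thebibliography}

\end{document}
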